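\documentclass[12pt]{amsart}
\usepackage{amssymb,url}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ric}{Ric}

\def\R{\mathbb{R}}
\def\bE{\mathbb{E}}
\def\cS{\mathcal{S}}
\def\la{\lambda}
\def\eps{\epsilon}
\def\bra{\langle}
\def\ket{\rangle}
\def\ii{\sqrt{-1}}
\def\xila{\mathcal{X}_{\lambda}}
\def\Xilapeps{\Xi_{\lambda,p,\epsilon}}

\numberwithin{equation}{section}

\title[An elementary proof of local universality]
{An elementary proof of local universality for spectral
determinantal point processes on closed Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
On a smooth compact Riemannian manifold without boundary, the Laplace
eigenfunctions with eigenvalues at most $\la^2$ define a determinantal
point process. Katori and Shirai deduced from H\"ormander's pointwise Weyl
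law that this process, magnified by $\la$ around any point, converges weakly
to a limit depending only on the dimension. We prove their theorem without
using any Weyl law or any parametrix. Bochner's formula shows that the
magnified kernels are uniformly Lipschitz, and the method of moments
identifies their limit.
\end{abstract}
\maketitle

\section{Introduction}

Throughout, $(M,g)$ is an $m$-dimensional smooth Riemannian manifold which
is closed, that is, compact and without boundary. Its Laplace--Beltrami
operator $\Delta_g$ has smooth real eigenfunctions $\phi_0,\phi_1,\dots$
forming an orthonormal basis of $L^2(M,\vol_g)$, and we write
\[
 -\Delta_g\phi_i=\la_i^2\phi_i,\qquad 0=\la_0\le\la_1\le\cdots\to\infty .
\]
The spectral function
\[
 E_\la(x,y)=\sum_{\la_i\le\la}\phi_i(x)\phi_i(y)\qquad(x,y\in M)
\]
is the kernel of a finite-rank orthogonal projection and is independent of
the choice of eigenbasis. Let $\xila$ be the determinantal point process
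(DPP) on $M$ with kernel $E_\la$ and reference measure $\vol_g$. The
terminology is recalled in Section~\ref{sec:DPP}.

To observe $\xila$ near a point $p\in M$, identify $T_p^*M$ with $T_pM$
through the metric, and take $\eps>0$ smaller than the injectivity radius of
$M$. Then $\exp_p$ is a diffeomorphism from
$B_\eps=\{u\in T_p^*M:|u|_{g_p}<\eps\}$ onto its image, and the magnified
process is
\[
 \Xilapeps=\sum_{x\in\xila\cap\exp_p(B_\eps)}\delta_{\la\exp_p^{-1}(x)} .
\]
The purpose of this note is to give a short proof of the following theorem.

\begin{thm}[Katori--Shirai \cite{KS22}]\label{thm:main}
Let $(M,g)$ be a smooth closed Riemannian manifold of dimension $m$, let
$p\in M$, and let $\eps>0$ be smaller than the injectivity radius. Then the
weak limit of $\Xilapeps$ as $\la\to\infty$ exists. It is the DPP $\Xi_p$ on
$T_p^*M$ whose kernel is
\begin{equation}\label{eq:bessel}
 K(u,v)=\frac{J_{m/2}(|u-v|_{g_p})}{(2\pi|u-v|_{g_p})^{m/2}}
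\end{equation}
and whose reference measure is the volume of the constant metric
$(\exp_p^*g)_0$. Here $J_{m/2}$ is the Bessel function of the first kind,
and $K$ is extended to $u=v$ by continuity.
\end{thm}

For $m=1$ the kernel is $\sin(u-v)/(\pi(u-v))$, and the case of the circle
is the familiar scaling limit of the Circular Unitary Ensemble.

The proof in \cite{KS22} quotes the off-diagonal pointwise Weyl law
\cite{H68,CH15}. That law contains the convergence of the kernels, and it
rests on a parametrix for the wave group and a Tauberian theorem. As only
the leading term is needed, one could instead construct the short-time
asymptotics of the heat kernel \cite{MP49} and apply Karamata's theorem.
See \cite[Section~1.2]{DL} for a comparison of the two routes for
Schr\"odinger operators, and \cite{AHT18} for the heat kernel route to
Weyl's law on singular spaces. For analytic metrics, Nicolaescu \cite{N11}
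derived the Bessel limit near the diagonal from the Weyl asymptotics of all
derivatives of $E_\la$ on the diagonal. Each of these arguments starts from
an asymptotic formula for some kernel on $M$.

Our proof needs no such formula, and it uses no elliptic theory beyond the
existence of the eigenbasis in the statement. It has two steps.
\begin{enumerate}
\item Bochner's formula, evaluated at a maximum point of a single function,
bounds the magnified kernel and its gradient (Lemma~\ref{lem:bound}).
\item The moments of the spectral measure of a test function are integrals
of differential expressions, so their limits can be read off after a change
of variables. If the test function is band-limited, these limits determine
the limiting measure (Lemma~\ref{lem:moments}).
\end{enumerate}
The second step gives convergence of the kernels against test functions, and
the first turns it into locally uniform convergence.

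Both steps have precedents. Borodin and Olshanski \cite{BO07} found limits
of discrete projection kernels by passing to the limit in the underlying
self-adjoint operators. Bornemann \cite{Bo16}, whose work is the closest in
strategy to ours, obtained strong operator limits for Sturm--Liouville
operators in this way. He pointed out in \cite[Remark~1.2]{Bo16} that a
gradient bound, if one were available, would give pointwise convergence by
mollification. The bounds in Lemma~\ref{lem:bound} are known
\cite[Theorem~17.5.3]{H85}. Our proof of them is a shortened form of an
argument of Wang and Zhou \cite[Section~2]{WZ12}, who follow Li and Yau
\cite{LY80}: summing over the eigenbasis removes their optimization over
linear combinations. The locality of spectral moments is a standard tool for
graphs \cite{McK81}. Finally, compactness arguments for magnified reproducing
kernels are well established for polynomial spaces \cite{Lu14}, where Huang
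\cite{Hu26} has recently combined them with band-limited test functions.

\section{Determinantal point processes}\label{sec:DPP}

We collect the few general facts that are needed. Systematic accounts are
given in \cite{So00,ST03,Ka17}.

\subsection{Definition and weak convergence}

Let $S$ be $M$ or a closed subset of $\R^m$, with a Radon measure $\nu$.
A simple point process $\Xi$ on $S$ is a random locally finite subset of
$S$, identified with its counting measure. It is a DPP with kernel $L$ and
reference measure $\nu$ if
\begin{equation}\label{eq:def}
 \bE\sum_{\substack{u_1,\dots,u_n\in\Xi\\ \text{distinct}}}
 \psi(u_1,\dots,u_n)
 =\int_{S^n}\psi\,\det\big(L(u_i,u_j)\big)_{i,j=1}^n\,d\nu^{\otimes n}
\end{equation}
for all $n\ge1$ and all measurable $\psi\ge0$. On subsets of $\R^m$ we
always take $\nu$ to be Lebesgue measure.

Weak convergence of point processes refers to the vague topology on counting
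measures. It is equivalent to convergence of the Laplace functionals
$\bE\exp(-\int\varphi\,d\Xi)$ for all continuous, compactly supported
$\varphi\ge0$ \cite[Theorem~4.11]{Ka17}. This gives the following standard
criterion.

\begin{lem}\label{lem:weak}
Let $L_\la$ be uniformly bounded, continuous, positive semidefinite kernels
on $\R^m$ which converge pointwise to the kernel $L$ of a DPP $\Xi$. Let
$\Xi_\la$ be point processes on $\R^m$ such that, for each compact set $D$
and all sufficiently large $\la$, the restriction of $\Xi_\la$ to $D$ is a
DPP with kernel $L_\la|_{D\times D}$. Then $\Xi_\la\to\Xi$ weakly.
\end{lem}

\begin{proof}
Given $\varphi$ as above, put $D=\supp\varphi$ and $q=1-e^{-\varphi}$.
Expanding $\prod_{u\in\Xi_\la}(1-q(u))$ and using \eqref{eq:def}, we get for
large $\la$
\[
 \bE\, e^{-\int\varphi\,d\Xi_\la}
 =1+\sum_{n\ge1}\frac{(-1)^n}{n!}\int_{D^n}
 \det\big(L_\la(u_i,u_j)\big)_{i,j=1}^n\prod_{j=1}^n q(u_j)\,du_j .
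\]
If $|L_\la|\le C$, the determinant lies in $[0,C^n]$ by Hadamard's
inequality. This justifies the termwise expectation. By dominated
convergence, it also shows that the series tends to the corresponding series
for $\Xi$.
\end{proof}

\subsection{The limiting DPP and band-limited functions}\label{sec:band}

Choose an orthonormal basis of $T_p^*M$. This identifies $T_p^*M$ with
$\R^m$, the norm $|\cdot|_{g_p}$ with the Euclidean norm, and the reference
measure in Theorem~\ref{thm:main} with Lebesgue measure. The classical
formula for the Fourier transform of the unit ball turns \eqref{eq:bessel}
into
\begin{equation}\label{eq:K}
 K(u,v)=\frac1{(2\pi)^m}\int_{|\xi|\le1}e^{\ii\,(u-v)\cdot\xi}\,d\xi .
\end{equation}
Thus $K$ is real, symmetric and bounded, and has bounded first derivatives.
It is the continuous kernel of an orthogonal projection in $L^2(\R^m)$, so
the DPP $\Xi_p$ exists \cite{So00,ST03}.

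Write $\widehat f(\xi)=\int f(u)e^{-\ii\,u\cdot\xi}\,du$. Let $\cS_0$ be the
vector space of real Schwartz functions $f$ on $\R^m$ which are
\emph{band-limited}, meaning that $\widehat f$ has compact support. This
space is invariant under translations and dilations. It contains a function
$\eta$ with $\int\eta=1$: take $\widehat\eta\in C_c^\infty(\R^m)$ real and
even with $\widehat\eta(0)=1$.

\section{Proof of the theorem}\label{sec:proof}

We begin with the bounds on the kernel.

\begin{lem}\label{lem:bound}
There is a constant $C=C(M,g)$ such that, for all sufficiently large $\la$
and all $x,y\in M$,
\[
 |E_\la(x,y)|\le C\la^m,\qquad |\nabla_yE_\la(x,y)|\le C\la^{m+1}.
\]
\end{lem}

\begin{proof}
Let $\la\ge1$ be so large that $\Ric\ge-\la^2g$ on $M$, and put
\[
 a=\sum_{\la_i\le\la}\phi_i^2,\qquad
 b=\la^{-2}\sum_{\la_i\le\la}|\nabla\phi_i|^2,\qquad A=\max_Ma .
\]
The product rule and Bochner's formula (see \cite[Chapter~3]{Li12}) read
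\begin{align*}
 \tfrac12\Delta_g(\phi_i^2)&=|\nabla\phi_i|^2-\la_i^2\phi_i^2,\\
 \tfrac12\Delta_g|\nabla\phi_i|^2
 &=|\nabla^2\phi_i|^2-\la_i^2|\nabla\phi_i|^2
   +\Ric(\nabla\phi_i,\nabla\phi_i).
\end{align*}
Summing over $\la_i\le\la$ gives $\Delta_ga\ge2\la^2(b-a)$ and
$\Delta_gb\ge-4\la^2b$. Hence
\[
 \Delta_g(b+3a)\ge2\la^2(b-3a).
\]
At a maximum point of $b+3a$ the left side is nonpositive, so $b\le3a$
there. It follows that $b+3a\le6A$ on all of $M$. By the Cauchy--Schwarz
inequality,
\begin{equation}\label{eq:A}
 |E_\la(x,y)|\le A,\qquad
 |\nabla_yE_\la(x,y)|\le\la\sqrt{a(x)b(y)}\le3\la A .
\end{equation}

It remains to bound $A$. Choose $x_0$ with $E_\la(x_0,x_0)=a(x_0)=A$. By
\eqref{eq:A}, we have $E_\la(x_0,\cdot)\ge A/2$ on the geodesic ball of
radius $1/(6\la)$ about $x_0$. As $M$ is compact, this ball has volume at
least $c\la^{-m}$ for some $c=c(M,g)>0$. Orthonormality of the $\phi_i$ now
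gives
\[
 A=\int_ME_\la(x_0,y)^2\,\vol_g(dy)\ge\frac{A^2}{4}\,c\la^{-m}.
\]
Thus $A\le4\la^m/c$, and the lemma follows from \eqref{eq:A}.
\end{proof}

From now on we identify $B_\eps\subset\R^m$ with its image under $\exp_p$.
In these coordinates $\vol_g(dx)=\theta(x)\,dx$ with $\theta$ smooth and
positive, and
\begin{equation}\label{eq:origin}
 g^{jk}(0)=\delta_{jk},\qquad\theta(0)=1 .
\end{equation}
Fix a real function $\chi\in C_c^\infty(B_\eps)$ equal to $1$ near $0$. Put
$w=\chi\theta^{1/2}$ and
\begin{equation}\label{eq:Kla}
 K_\la(u,v)=\la^{-m}\,w(u/\la)\,E_\la(u/\la,v/\la)\,w(v/\la).
\end{equation}
Extended by zero, $K_\la$ is a smooth, real, symmetric, positive
semidefinite kernel on $\R^m$. We next find its limit against band-limited
functions.

We use the method of moments in the following form
\cite[Theorems~30.1 and~30.2]{Bi95}. Let $\sigma_\la$ and $\sigma\ne0$ be
finite positive measures on $[0,\infty)$, with $\sigma$ compactly supported.
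If $\int t^n\,d\sigma_\la\to\int t^n\,d\sigma$ for $n=0,1,2,\dots$, then
$\sigma_\la([0,s])\to\sigma([0,s])$ whenever $\sigma(\{s\})=0$. (Dividing by
the total masses reduces this to the usual statement for probability
measures.)

\begin{lem}\label{lem:moments}
For all $f,h\in\cS_0$,
\[
 \lim_{\la\to\infty}\iint K_\la(u,v)f(u)h(v)\,du\,dv
 =\iint K(u,v)f(u)h(v)\,du\,dv .
\]
\end{lem}

\begin{proof}
Both kernels are symmetric, so by polarization we may assume $h=f\ne0$.
Define $F_\la\in C^\infty(M)$, vanishing outside $B_\eps$, by
\[
 F_\la(x)=\la^{m/2}\chi(x)\theta(x)^{-1/2}f(\la x).
\]
With $\bra\cdot,\cdot\ket$ the inner product of $L^2(M,\vol_g)$, let
\[
 \sigma_\la=\sum_{i\ge0}\bra F_\la,\phi_i\ket^2\,\delta_{\la_i^2/\la^2},
\]
and let $\sigma$ be the image of $(2\pi)^{-m}|\widehat f(\xi)|^2d\xi$ under
$\xi\mapsto|\xi|^2$. By \eqref{eq:Kla} and \eqref{eq:K}, the two double
integrals in the lemma are $\sigma_\la([0,1])$ and $\sigma([0,1])$.
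The measure $\sigma$ has compact support, and $\sigma(\{1\})=0$ because the
unit sphere is a null set. So it suffices to prove that the moments converge.

Fix $n\ge0$. For $\psi\in C^\infty(\R^m)$ we can write
\[
 w\,(-\Delta_g)^n\big(\chi\theta^{-1/2}\psi\big)
 =\sum_{|\alpha|\le2n}c_\alpha\,\partial^\alpha\psi ,
\]
where the coefficients $c_\alpha\in C_c^\infty(B_\eps)$ depend on neither
$\psi$ nor $\la$. The principal symbol of this differential operator is
$\chi(x)^2(\sum_{j,k} g^{jk}(x)\xi_j\xi_k)^n$. Hence, by \eqref{eq:origin},
$\sum_{|\alpha|=2n}c_\alpha(0)\partial^\alpha=(-\Delta)^n$, where $\Delta$
is the Euclidean Laplacian. Parseval's identity and the substitution
$x=u/\la$ give
\begin{align*}
 \int t^n\,d\sigma_\la
 &=\la^{-2n}\big\bra(-\Delta_g)^nF_\la,F_\la\big\ket\\
 &=\sum_{|\alpha|\le2n}\la^{|\alpha|-2n}
   \int_{\R^m}c_\alpha(u/\la)\,\partial^\alpha f(u)\,f(u)\,du .
\end{align*}
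Each $c_\alpha$ is bounded and continuous, and $f\,\partial^\alpha f$ is
integrable. By dominated convergence, the last sum tends to
\[
 \int_{\R^m}f\,(-\Delta)^nf\,du
 =\frac1{(2\pi)^m}\int_{\R^m}|\xi|^{2n}|\widehat f(\xi)|^2\,d\xi
 =\int t^n\,d\sigma .\qedhere
\]
\end{proof}

The theorem follows by combining the two lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On the compact set $\supp\chi$ the metric $g$ is comparable to the Euclidean
metric. Therefore Lemma~\ref{lem:bound}, the symmetry of $E_\la$ and
\eqref{eq:Kla} show that $K_\la$ and its first derivatives are bounded on
$\R^m\times\R^m$, uniformly for large $\la$. In particular, the differences
$R_\la=K_\la-K$ have a common Lipschitz constant $C_1$.

Fix $u,v\in\R^m$ and $r>0$. With $\eta$ as in Section~\ref{sec:band}, put
\[
 I_\la=\iint R_\la(u+ry,v+rz)\,\eta(y)\eta(z)\,dy\,dz .
\]
Lemma~\ref{lem:moments}, applied to $f=r^{-m}\eta((\cdot-u)/r)$ and
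$h=r^{-m}\eta((\cdot-v)/r)$, says that $I_\la\to0$. Since $\int\eta=1$, we
also have
\[
 |R_\la(u,v)-I_\la|\le C_1r\iint(|y|+|z|)\,|\eta(y)\eta(z)|\,dy\,dz .
\]
Letting $\la\to\infty$ and then $r\to0$, we obtain $R_\la(u,v)\to0$. Thus
$K_\la\to K$ pointwise, and by the Lipschitz bound uniformly on compact sets.

Finally, let $D\subset\R^m$ be compact, and let $\la$ be so large that
$\chi(u/\la)=1$ for $u\in D$. Under the substitution $x_j=u_j/\la$ we have,
on $D^n$,
\[
 \det\big(E_\la(x_i,x_j)\big)_{i,j=1}^n\prod_{j=1}^n\theta(x_j)\,dx_j
 =\det\big(K_\la(u_i,u_j)\big)_{i,j=1}^n\prod_{j=1}^ndu_j .
\]
By \eqref{eq:def}, the restriction of $\Xilapeps$ to $D$ is a DPP with
kernel $K_\la|_{D\times D}$. Lemma~\ref{lem:weak} now gives
$\Xilapeps\to\Xi_p$ weakly.
\end{proof}

\section{Concluding remarks}

The argument gives Theorem~\ref{thm:main} in full, together with locally
uniform convergence of the kernels. We end with two questions that it leaves
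aside.

\begin{enumerate}
\item Theorem~\ref{thm:main} asserts no rate of convergence, and we have not
proved one. H\"ormander's theorem gives the error $O(\la^{-1})$ for the
magnified kernel. What rate can be reached by letting the number of moments
in Lemma~\ref{lem:moments} grow with $\la$?

\item Katori and Shirai \cite[Section~4]{KS22} ask about more general
elliptic operators. The limit of the moments in Lemma~\ref{lem:moments}
involves only the principal symbol at $p$, whereas our proof of
Lemma~\ref{lem:bound} uses the special structure of the Laplacian. For which
other operators does a maximum principle give the required bounds as
directly?
\end{enumerate}

\end{document}
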